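# EXISTENCE WITHOUT CONVEXITY OR CONTINUITY IN THE STATE FOR DIFFERENTIAL INCLUSIONS WHOSE VELOCITIES SURROUND THE ORIGIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a bounded set valued map with Borel graph on a separable Banach space, such that the closed convex hulls of its values contain a fixed ball about the origin. We prove that any two points are joined by a solution of $x'\in F(x)$. No semicontinuity is assumed, and the values need not be convex or closed. Time dependence is allowed if the convex hull is lower semicontinuous in time alone. In $\mathbb R^N$ the radius of the ball may vary with the state: if its reciprocal is locally integrable, solutions issue from almost every point. For autonomous maps in $\mathbb R^N$ and a fixed radius, we determine the infimum of the transfer times when null sets are disregarded. Examples show that the conditions on the centre, on the radius and on the time dependence cannot be dropped.

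*Mathematics Subject Classification.* 34A60, 34A36, 34G25, 49J45.
*Key words and phrases.* Differential inclusions, measurable right hand side, strong convergence, minimum time.

## 1. Introduction

In 1971, A. F. Filippov [15] showed that in $\mathbb R^N$ the differential inclusion
$$x'(t)\in F(t,x(t)) \tag{1}$$
can be solved without convexity when $F$ is continuous. Lower semicontinuity was later found to be enough [5]. The Baire category method, begun in [10], gave existence in reflexive spaces for Hausdorff continuous maps whose closed convex hulls have interior points [7], [13]. For upper semicontinuous maps existence may fail, and the positive results use additional structure: cyclical monotonicity [6], almost convexity [12], or conditions on the way the velocities meet the discontinuities [18], [16]. For autonomous minimum time problems with upper semicontinuous, strictly convex hulls, Cellina, Monti and Spadoni [11] proved that the derivatives converge strongly along a convergent minimizing sequence. They ended by suggesting that strong convergence of derivatives could replace convexity in existence proofs.

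We show that it can replace continuity in the state as well, provided the convex hulls contain a ball about the origin, as they do in Fermat's principle with a bounded refraction index. Under this condition, every bounded autonomous inclusion with Borel graph has solutions, in every separable Banach space. For instance, let $f_1,f_2,f_3$ be arbitrary Borel unit vector fields in the plane, forming angles of $120^\circ$. Then any two points are joined by an arc whose velocity is, at almost every time, exactly one of the three. For time dependent maps we need a condition in the variable $t$ only. Some such condition is necessary: we construct an upper semicontinuous speed $1\le c(t,x)\le2$ for which $\|x'\|=c(t,x)$ has no solution on any interval. This contrasts with the convexified form of Fermat's principle, for which upper semicontinuity is the natural assumption [19].

Merely measurable dependence on the state has been treated for scalar autonomous equations [4] and for vector fields with controlled divergence (see [2]). For convex minimum time problems it is treated in [14], [8], whose duality formula we extend to nonconvex inclusions. The closest result in spirit is Alberti's theorem [1], that a measurable field is a gradient outside a set of small measure; here the exceptional set of times must be null. The proof uses three known devices: approximation from the interior of the convex hull, as in convex integration [20]; pencils of curves [21]; and the refinement of a Polish topology [17].

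## 2. Main results

Let $X\neq\{0\}$ be a separable real Banach space and $Y=\mathbb R\times X$. We write $B(x,r)$ for an open ball and $|A|$ for Lebesgue measure. Fix a nonzero $\sigma$-finite Borel measure $\mu$ on $X$ whose null sets are preserved by the translations in some dense linear subspace. In the Euclidean space $\mathbb R^N$ we take Lebesgue measure. In general one may take the law of $\sum 2^{-k}g_ke_k$, where the $g_k$ are independent standard Gaussian variables and the $e_k$ are unit vectors with dense span. A subset of $Y$ is *negligible* if it is null for $dt\otimes\mu$.

The map $F$ is defined on a Borel set $D\subset Y$ with negligible complement, for instance $D=Y$. We put $K(t,x)=\overline{co}\,F(t,x)$. A *solution* is the Bochner primitive $x(\cdot)$ of an integrable function such that, for a.e. $t$, the point $(t,x(t))$ is in $D$ and (1) holds. We use two assumptions.

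- **(F)** $F$ has Borel graph and nonempty values, and $\|v\|\le M$ for all $v\in F(t,x)$, $(t,x)\in D$.
- **(T)** There is a countable partition of $\mathbb R$ into Borel sets $J_l$ such that, for every $x$ and $l$, the map $t\mapsto K(t,x)$ is lower semicontinuous on $\{t\in J_l:(t,x)\in D\}$.

Every autonomous map satisfies (T). So does, after a negligible set is removed from $D$, a map for which $K$ is *almost lower semicontinuous*, that is, lower semicontinuous on each of countably many sets $J_l\times X$, with the $J_l$ compact and covering almost every $t$. The assumptions persist when a negligible Borel set is removed from $D$, so the solutions below can be required to spend no time in any prescribed negligible set.

**Theorem 1.** *Assume (F), (T), and that for some $r>0$*
$$B(0,r)\subset K(t,x)\qquad\text{for all }(t,x)\in D.$$
*Whenever $\|x_1-x_0\|<r(t_1-t_0)$, there is a solution of (1) on $[t_0,t_1]$ with $x(t_0)=x_0$ and $x(t_1)=x_1$.*

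**Theorem 2.** *Let $X=\mathbb R^N$. Assume (F), (T), and that $B(0,r(x))\subset K(t,x)$ on $D$, where $r$ is a positive Borel function with $1/r\in L^1_{loc}(\mathbb R^N)$.*

*(a) There is a negligible set $Z\supset Y\setminus D$ with the following property. Every Lipschitz arc $y:[t_0,t_1]\to\mathbb R^N$ such that*
$$(t,y(t))\notin Z,\qquad y'(t)\in \operatorname{int}K(t,y(t))\qquad\text{for a.e. }t$$
*is a uniform limit of solutions of (1) with the same end points.*

*(b) For all $t_0<t_1$ there is a solution on $[t_0,t_1]$ with $x(t_0)=x_0$, provided*
$$\int_{B(x_0,1)}\frac{dx}{r(x)\,\|x-x_0\|^{N-1}}<\infty. \tag{2}$$
*This holds for a.e. $x_0$, and for every $x_0$ if $1/r\in L^p_{loc}$ with $p>N$.*

The first consequence concerns the minimum time problem.

**Corollary 1.** *Let $F=F(x)$, defined almost everywhere on $\mathbb R^N$, satisfy the assumptions of Theorem 1. Let $\Phi$ be the set of Lipschitz functions $\varphi$ such that $\sup_{v\in F(x)}\langle\nabla\varphi(x),v\rangle\le1$ for a.e. $x$, and set*
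$$T_*(x_0,x_1)=\sup_{\varphi\in\Phi}\,\big(\varphi(x_1)-\varphi(x_0)\big).$$
*For every $T>T_*(x_0,x_1)$, some solution joins $x_0$ to $x_1$ in time exactly $T$. There is also a null set $Z\subset\mathbb R^N$ such that, for all $x_0,x_1$, the infimum of the transfer times over solutions spending no time in $Z$ equals $T_*(x_0,x_1)$, both for $F$ and for $K$.*

We do not claim that the infimum is attained. The second consequence is that, under some regularity in all the variables, the ball may have any centre.

**Corollary 2.** *Let $D=Y$, assume (F), and suppose that one ball $B(w,r)$ is contained in $K(t,x)$ for all $(t,x)$ near $(t_0,x_0)$. Then (1) has a local solution with $x(t_0)=x_0$ in each of the following cases:*

*(a) $K$ is almost lower semicontinuous;*

*(b) $X=\mathbb R^N$ and, for every $p$, the function $(t,x)\mapsto\sup_{v\in F(t,x)}\langle p,v\rangle$ is in $BV_{loc}$.*

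Case (a) includes, in every separable Banach space, bounded Hausdorff continuous maps with closed values and $\operatorname{int}K(t_0,x_0)\ne\emptyset$.

The following examples show what the assumptions are needed for. They use the formula $\int_{u(a)}^{u(b)}\psi=\int_a^b\psi(u)u'\,dt$, valid for $u$ Lipschitz and $\psi$ bounded and Borel.

**Example 1** (time dependence). *For every $N\geq1$ there is an upper semicontinuous $c:\mathbb R\times\mathbb R^N\to[1,2]$, belonging to $W^{s,1}_{loc}$ for all $0<s<1$, such that $\|x'\|=c(t,x)$ has no solution on any interval.*

For $k\ge1$ choose $a_k$ with $(1+2^{-k})^{-1}<a_k<(1+2^{-k-1})^{-1}$. Choose a set $P_k$ of finitely many vectors of length $a_k$, say $q_k$ of them, such that
$$\|v\|\ge1+2^{-k}\ \Longrightarrow\ \max_{p\in P_k}\langle p,v\rangle>1.$$
Let $U_k\subset\mathbb R$ be the union of open intervals centred at the rationals, of lengths $l_{kj}=(1-a_k)2^{-k-j-q_k}$, $j\ge1$. Set
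$$Z_k=\{(t,x): t-\langle p,x\rangle\notin U_k\text{ for all }p\in P_k\},\qquad c=1+\sup_k2^{-k}\mathbf 1_{Z_k}.$$
The sets $Z_k$ are closed, so $c$ is upper semicontinuous. On a bounded set, the $L^1$ norm of $c(\cdot+e)-c$ is at most $C\sum_{k,j}q_k\min(\|e\|,l_{kj})\le C_s\|e\|^s$ for every $s\in(0,1)$. This gives the stated regularity.

Suppose that $x$ is a solution. We show by induction that its graph spends no time in $Z_k$. Assume this for $Z_1,\dots,Z_{k-1}$, and put $u_p(t)=t-\langle p,x(t)\rangle$ for $p\in P_k$. For a.e. $t$ with $u_p(t)\in U_k$ we have $\|x'\|\le1+2^{-k-1}$, hence $u_p'>0$. Thus $\int_0^{u_p(t)}\mathbf 1_{U_k}$ is nondecreasing in $t$. Since $U_k$ is open and dense, $u_p$ itself is nondecreasing. It follows that $\|x'\|<1+2^{-k}$ a.e., which proves the claim.

Consequently $\|x'\|=1$ and $u_p'\ge1-a_k$ a.e. Almost every $t$ satisfies $u_p(t)\in U_k$ for some $p\in P_k$. So the interval of existence has length at most $q_k|U_k|/(1-a_k)\le2^{-k}$ for every $k$, a contradiction.

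Here the convex hulls are balls and are upper semicontinuous, as required in [11]. Thus (T) cannot be replaced by upper semicontinuity, and $BV$ in Corollary 2 cannot be replaced by $W^{s,1}$.

**Example 2** (the radius). Enumerate the rationals as $(s_j)$. Define $\varrho:\mathbb R\to(0,1]$ by $1/\varrho(s)=1+\sum2^{-j}|s-s_j|^{-1}$, with $\varrho=1$ on the null set where the sum is infinite. Then $1/\varrho\in L^p_{loc}$ for all $0<p<1$, but it is integrable on no interval. The formula above, with $\psi=\min(k,1/\varrho)$ and $k\to\infty$, shows that for Lipschitz $u$
$$u'\ge-\varrho(u)\text{ a.e.}\Rightarrow u\text{ is nondecreasing},\qquad u'\le\varrho(u)\text{ a.e.}\Rightarrow u\text{ is nonincreasing}. \tag{3}$$
For $r(x)=\min_i\varrho(x_i)$, a solution of $\|x'\|=r(x)$ would therefore be constant, so there is none. Hence $L^1_{loc}$ in Theorem 2 cannot be replaced by $L^p_{loc}$ with $p<1$.

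Next let $N\ge2$, with $r(x)=\|x\|\log(1/\|x\|)$ for $0<\|x\|<1/e$ and $r=1/e$ elsewhere. Then $1/r\in L^N_{loc}$. By Osgood's criterion a solution of $\|x'\|=r(x)$ cannot leave the origin, and it cannot stay there since $r(0)>0$. So the condition $p>N$ is sharp as well.

**Example 3** (the centre). Let $N\ge2$ and let $Q\subset\mathbb R^N$ be a bounded convex set with $0\notin\operatorname{int}Q$. After an orthogonal change of variables, $Q\subset[0,L]\times[-L,L]^{N-1}$. Let $g:\mathbb R\to\{-1,1\}$ be a Borel function taking each value on a set of positive measure in every interval. With $R=2L+2$, put
$$F(x)=\{(R,g(x_2),0,\dots,0)\}\cup\{(-\varrho(x_1),\pm R,\dots,\pm R)\}.$$
The pyramid $co\,F(x)$ contains $Q$. By (3), the first component of a solution is nondecreasing, so only the first velocity is used and $x_2'=g(x_2)$. Taking for $\psi$ the indicators of $\{g=1\}$ and $\{g=-1\}$, we find that $x_2$ is constant, which is impossible.

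Together with Theorem 1, this gives a characterization. *For $N\ge2$ and $Q$ bounded and convex, all bounded autonomous Borel inclusions with $co\,F\supset Q$ have solutions if and only if $0\in\operatorname{int}Q$.*

**Example 4** (the exceptional set). In the plane, let $F(x)$ be the unit circle, with the two points $(3,\pm1)$ added when $x_2=0$. Since $x_2'=0$ a.e. on $\{x_2=0\}$, every solution has unit speed. Yet $y(t)=(2t,0)$ satisfies $y'\in\operatorname{int}K(y)$. So the sets $Z$ in Theorem 2 and Corollary 1 are needed.

We prove the two theorems together, through four lemmas. From now on (F) and (T) hold and $B(0,r(x))\subset K(t,x)$ on $D$. Either $r$ is constant, or $X=\mathbb R^N$ and $1/r\in L^1_{loc}$. We may assume $r\le M$. Put $\rho=1/r$. If $r$ is constant let $\rho^*=\rho$; otherwise let $\rho^*(x)$ be the supremum of the means of $\rho$ over $B(x,h)$, $0<h\le1$.

Choose nonzero finite dimensional subspaces $E_1\subset E_2\subset\cdots$, with dense union $E_\infty$, whose translations preserve the $\mu$-null sets. If $X=\mathbb R^N$, take $E_k=X$. Put $V_k=\mathbb R\times E_k$. Each slice $z+V_k$ carries Lebesgue measure.

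A map with Borel graph and nonempty values between Polish spaces has a sequence of universally measurable selections that is dense in each value [9, Theorem III.22]. After removing a negligible set from $D$, we thus have Borel selections $f_i$ of $F$ with
$$K(z)=\overline{co}\,\{f_i(z):i\ge1\},\qquad z\in D.$$
Let $n(z,w)=\inf\{\lambda>0:w\in\lambda K(z)\}$, so that $\operatorname{int}K(z)=\{w:n(z,w)<1\}$. Extend $f_i$ and $n$ by zero outside $D$. Let $J(t)$ be the set $J_l$ containing $t$, and define
$$n_\alpha(t,x,w)=\operatorname*{ess\,sup}_{|s-t|\le\alpha}\ \mathbf 1_{J(t)}(s)\,n(s,x,w),\qquad\alpha>0.$$
The functions $n$ and $n_\alpha$ are Borel, vanish at $w=0$, and are Lipschitz in $w$ with constant $\rho(x)$.

**Lemma 1.** *There are a complete separable metric $d\le1$ on $Y$, whose topology is finer than the usual one and has the same Borel sets, and a Borel set $G\subset D$ with negligible complement, dense in the usual topology, such that:*

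*(i) $\mathbf 1_D$, $r$, the $f_i$, and $n_\alpha(\cdot,w)$ for rational $\alpha$ and all $w\in X$, are $d$-continuous;*

*(ii) for $z\in G$ and every $k$, almost every point of $z+V_k$ is in $G$, and the mean of $d(\cdot,z)$ over the ball of centre $z$ and radius $h$ in $z+V_k$ tends to $0$ with $h$;*

*(iii) for $z=(t,x)\in G$, we have $n_\alpha(z,w)\downarrow n(z,w)$ as $\alpha\downarrow0$ for all $w$; moreover $t$ is a density point of $J(t)$ and, if $r$ is not constant, $x$ is a Lebesgue point of $\rho$.*

*Proof.* Countably many Borel maps from a Polish space into separable metric spaces become continuous for some finer Polish topology with the same Borel sets [17, Theorem 13.11]. This gives (i) for $w$ in a countable dense set. The Lipschitz bound and the $d$-continuity of $\rho$ extend it to all $w$.

We check that (iii) holds outside a negligible Borel set. Let $(t,x)\in D$ and $w\in K(t,x)$. By (T),
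$$n(s,x,w)\le1+\rho(x)\operatorname{dist}(w,K(s,x))\longrightarrow1$$
as $s\to t$ with $s\in J(t)$ and $(s,x)\in D$. By homogeneity, $\lim_{\alpha\downarrow0}n_\alpha\le n$ on $D$. For fixed $x$ and $w$, the opposite inequality holds at a.e. $t$, by Lebesgue's differentiation theorem on each $J_l$. Again countably many $w$ suffice. The other two conditions in (iii) hold almost everywhere.

Write $\nu=dt\otimes\mu$. For a Borel set $A\subset Y$,
$$\int_Y|\{e\in V_k:z+e\in A\}|\,d\nu(z)=\int_{V_k}\nu(A-e)\,de.$$
So $A$ is negligible if and only if it is null in $z+V_k$ for $\nu$-a.e. $z$.

Let $A_k$ be the Borel set of points where the mean in (ii) does not tend to zero. Apply Lebesgue's theorem on a slice to the functions $d(\cdot,z_j)$, with $(z_j)$ dense in $(Y,d)$. It shows that $A_k$ is null in every slice $z+V_k$, hence negligible. Let $A$ be a negligible Borel set containing $Y\setminus D$, all the $A_k$, and the points where (iii) fails. The Borel sets
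$$A'_k=\{z:A\text{ is not null in }z+V_k\}$$
are negligible too. Put $G=Y\setminus(A\cup\bigcup_kA_k')$.

If $z\in G$, then $A$ is null in $z+V_k$. For $l\ge k$ the set $A_l'$ does not meet this slice, being $V_l$-invariant. For $l<k$ it is null in the slice, by Fubini's theorem. This proves (ii). Finally, $G$ is nonempty, and its closure contains all the slices through any of its points. So $G$ is dense. □

Call a Lipschitz arc $y:[a,b]\to X$ *admissible* if, for a.e. $t$:

- in a neighbourhood of $t$, it takes its values in $y(t)+E_k$ for some $k$;
- $(t,y(t))\in G$ and $y'(t)\in\operatorname{int}K(t,y(t))$.

By the first condition, $y'$ exists and belongs to $E_\infty$ almost everywhere. Hence $y$ is the primitive of $y'$ and is $M$-Lipschitz.

The next lemma replaces a short piece of an admissible arc by an admissible zigzag. The zigzag is chosen from a pencil of paths, and it slows down wherever $K$ is too small.

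**Lemma 2.** *Let $y$ be admissible. For a.e. $\bar t$ the following holds, with $\bar z=(\bar t,\bar x)=(\bar t,y(\bar t))$. Let $\varepsilon>0$ and let*
$$y'(\bar t)=\sum_{j=1}^q\lambda_jw_j,\qquad w_j\in E_\infty\cap\operatorname{int}K(\bar z),$$
*be a convex combination. For arbitrarily small $h>0$ there are an admissible arc $\xi$ on $I=[\bar t,\bar t+h]$, equal to $y$ at both end points, and a partition of $I$ into possibly empty intervals $I_j$, such that $|I_j|\ge(1-\varepsilon)\lambda_jh$ and*
$$\sum_j\int_{I_j}\Big(\|\xi'(t)-w_j\|+d\big((t,\xi(t)),\bar z\big)\Big)dt\le\varepsilon h. \tag{4}$$

*Proof.* The measurable function $\rho^*(y(\cdot))$ is finite a.e. Let $\bar t\in(a,b)$ be a point of approximate continuity of this function at which the conditions of admissibility hold. Put $J=J(\bar t)$. We let $h\to0$ along a sequence for which $\bar t+h$ is a density point of $J$ and $\rho^*(y(\bar t+h))$ stays bounded. Put $\ell=|J\cap I|$, so that $\ell/h\to1$.

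Choose $E=E_k$ containing the $w_j$ and all $y(t)-\bar x$ for $t$ near $\bar t$. Fix $0<\delta<1/4$ with
$$(3M+6)\delta<\varepsilon,\qquad n(\bar z,w_j)+2\delta\rho(\bar x)<1-2\delta\quad\text{for all }j.$$

**(a)** *The paths.* Divide $[0,1]$ into consecutive intervals $S_j$ of lengths $\lambda_j$, and let $u=w_j$ on $S_j$. The vector
$$e=\frac{y(\bar t+h)-\bar x}{\ell}-y'(\bar t)\in E$$
tends to zero, so we may assume $\|e\|\le\delta$. Let $\chi(s)=\min(s,1-s)$. For $\omega$ uniformly distributed in the unit ball of $E$, set
$$v(s)=u(s)+e+\delta\chi'(s)\omega,\qquad\gamma(s)=\bar x+\ell\int_0^sv.$$
Then $\gamma(0)=\bar x$, $\gamma(1)=y(\bar t+h)$, $\|v-u\|\le2\delta$ and $\|v\|\le C:=M+1$. For fixed $s\in(0,1)$, the point $\gamma(s)$ is uniformly distributed in a ball of radius $\delta\ell\chi(s)$ in $\bar x+E$. This ball lies within distance $C\ell s$ of $\gamma(0)$ and within distance $C\ell(1-s)$ of $\gamma(1)$.

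Define
$$g(s)=\big(n_h(\bar t,\gamma(s),v(s))-1+2\delta\big)^+\le C\rho(\gamma(s)).$$
Writing $\mathbb E$ for expectation, we claim that
$$\mathbb E\int_0^1g(s)\,ds\longrightarrow0. \tag{5}$$

By Lemma 1, for some rational $\alpha>0$ the set
$$W=\{(t,x):n_\alpha(t,x,w_j)+2\delta\rho(x)<1-2\delta\text{ for all }j\}$$
is a $d$-neighbourhood of $\bar z$. It therefore has density one at $\bar z$ in $\bar z+V_k$. For $2h\le\alpha$ and $t\in J\cap I$ we have $n_h(\bar t,x,\cdot)\le n_\alpha(t,x,\cdot)$. So $g(s)>0$ implies that the whole set $(J\cap I)\times\{\gamma(s)\}$ lies outside $W$. Since $\ell/h\to1$, the probability of $g(s)>0$ tends to zero for each fixed $s\in(0,1)$. Hence, by (iii),
$$\mathbb E\,g(s)\le C\rho(\bar x)\,\mathbb P(g(s)>0)+C\,\mathbb E\,|\rho(\gamma(s))-\rho(\bar x)|\longrightarrow0.$$
Comparison with the ball about the nearer end point also gives, for small $h$,
$$\mathbb E\,g(s)\le C(C/\delta)^{\dim E}\max\{\rho^*(\bar x),\rho^*(y(\bar t+h))\},$$
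uniformly in $s$. Dominated convergence proves (5). In particular, the probability of $\Omega=\{\omega:\int_0^1g<\delta\}$ tends to one.

**(b)** *The parametrization.* For $\omega\in\Omega$ and an independent parameter $\zeta$, uniform in $[-1,1]$, put
$$\tau(s)=1+g(s)-\int_0^1g+\delta\zeta\chi'(s),\qquad\sigma(s)=\int_0^s\tau.$$
Then
$$\tau(s)>\max\{1-2\delta,\ n_h(\bar t,\gamma(s),v(s))\},\qquad\int_0^1\tau=1,\qquad\int_0^1|\tau-1|\le3\delta. \tag{6}$$
So $\sigma$ is an absolutely continuous homeomorphism of $[0,1]$ with Lipschitz inverse.

Let $\pi(t)=|J\cap[\bar t,t]|/\ell$. It carries the normalized Lebesgue measure of $J\cap I$ to Lebesgue measure on $[0,1]$. Also $0<\pi<1$ in the interior of $I$, because both end points are density points of $J$. Define
$$s(t)=\sigma^{-1}(\pi(t)),\qquad\xi(t)=\gamma(s(t)),\qquad I_j=\{t\in I:s(t)\in S_j\}.$$
The arc $\xi$ is Lipschitz, lies in $\bar x+E$ and has the required end points. Almost everywhere,
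$$\xi'(t)=\frac{v(s(t))}{\tau(s(t))}\ \text{ on }I\cap J,\qquad\xi'(t)=0\ \text{ on }I\setminus J.$$
Moreover $|I_j|\ge(1-2\delta)\lambda_j\ell\ge(1-\varepsilon)\lambda_jh$ for small $h$.

**(c)** *Admissibility.* By (ii), for a.e. $t$ in the interior of $I$ the set $N_t=\{x\in\bar x+E:(t,x)\notin G\}$ is null. Fix such a $t$. For a.e. $\omega$, the set $\{s\in(0,1):\gamma(s)\in N_t\}$ is null. Solving $\sigma(s)=\pi(t)$ for $\zeta$ gives
$$\zeta=\frac{1}{\delta\chi(s)}\Big(\pi(t)-s-\int_0^sg+s\int_0^1g\Big).$$
This is a locally absolutely continuous function of $s\in(0,1)$, so it maps null sets to null sets. Hence $\xi(t)\notin N_t$ for a.e. $(\omega,\zeta)\in\Omega\times[-1,1]$.

By Fubini's theorem, for a.e. $(\omega,\zeta)$ we have $(t,\xi(t))\in G$ for a.e. $t$. At interior times $t\in J$ with this property, (iii) gives $n(t,\xi(t),\cdot)\le n_h(\bar t,\xi(t),\cdot)$. By (6), $n(t,\xi,\xi')<1$ a.e. on $I\cap J$. The same is true on $I\setminus J$, where $\xi'=0$. So $\xi$ is admissible for a.e. $(\omega,\zeta)\in\Omega\times[-1,1]$.

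**(d)** *The estimate.* Let $t(s)=\min\{t\in I:\pi(t)=\sigma(s)\}$, so that $t(s(t))=t$ for a.e. $t\in J\cap I$. Fix $s\in(0,1)$. Given $\omega\in\Omega$, the number $\sigma(s)$ is uniform in an interval of length $2\delta\chi(s)$. Thus $t(s)$ has a density bounded by $(2\delta\chi(s)\ell)^{-1}$.

On the event $\Omega$, the point $(t(s),\gamma(s))$ is therefore within $O(h)$ of $\bar z$, and its law has density $O(h^{-1-\dim E})$ in $\bar z+V_k$, with a constant depending on $s$ and $\delta$. By (ii), and by dominated convergence in $s$ (recall that $d\le1$),
$$\mathbb E\Big(\mathbf 1_\Omega\int_0^1d\big((t(s),\gamma(s)),\bar z\big)\,ds\Big)\longrightarrow0.$$
For small $h$ we can thus choose $(\omega,\zeta)$ so that $\xi$ is admissible and this integral is less than $\delta$. By a change of variable and (6), the left hand side of (4) is at most
$$(M+1)(h-\ell)+\ell\int_0^1\Big(\|v-\tau u\|+\tau\,d\big((t(s),\gamma(s)),\bar z\big)\Big)ds\le(M+1)(h-\ell)+(3M+6)\delta\ell.$$
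This is less than $\varepsilon h$ for small $h$. □

For $z\in D$ and $0<\theta\le1$, consider the open sets
$$K_i^\theta(z)=(1-\theta)f_i(z)+\theta\operatorname{int}K(z).$$
They increase with $\theta$, up to $K_i^1(z)=\operatorname{int}K(z)$. Every point of $K_i^\theta(z)$ is within $2M\theta$ of $f_i(z)$. A *pair of order $\theta$* consists of an admissible arc $y$ on $[a,b]$ and a measurable label $\iota:[a,b]\to\{1,2,\dots\}$ such that
$$y'(t)\in K^\theta_{\iota(t)}(t,y(t)) \tag{7}$$
outside a set of measure at most $\theta(b-a)$.

**Lemma 3.** *Let $(y,\iota)$ be a pair of order $\theta$ and let $0<\theta'\le\theta$. There is a pair $(\tilde y,\tilde\iota)$ of order $\theta'$, with the same end points, such that*
$$\|\tilde y-y\|_\infty\le\theta',\qquad\int_a^bd\big((t,\tilde y(t)),(t,y(t))\big)dt\le\theta'(b-a),\qquad|\{\tilde\iota\ne\iota\}|\le5\theta(b-a).$$

*Proof.* Let $S$ be the set where (7) fails. Almost every $\bar t$ is as in Lemma 2 and is also a point of approximate continuity of $\iota$, of $\mathbf 1_S$, and of $t\mapsto(t,y(t))\in(Y,d)$. Fix such a point. Put $i_1=\iota(\bar t)$ and $w=y'(\bar t)\in E_\infty$. Let $\kappa=\theta$ if $\bar t\notin S$, and $\kappa=1$ otherwise.

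The open set $K_{i_1}^\kappa(\bar z)$ contains $w$, hence also $w/(1-\eta)$ for some $0<\eta<\theta'$. So $w$ can be approximated arbitrarily well by sums $\sum_j\lambda_j(1-\eta)f_{i_j}(\bar z)$, with convex coefficients and $\lambda_1=1-\kappa$. Approximate each $(1-\eta)f_{i_j}(\bar z)$ by a vector $\hat w_j\in E_\infty$, and add to all these vectors the small correction $w-\sum\lambda_j\hat w_j$. We obtain $w_j\in E_\infty$ with
$$\sum_j\lambda_jw_j=w,\qquad\|w_j-(1-\eta)f_{i_j}(\bar z)\|<\eta\,r(\bar x).$$
By Lemma 1(i), there is $\beta\in(0,1)$ such that $\|v-w_j\|+d(z,\bar z)<\beta$ implies $z=(t,x)\in D$ and $\|v-(1-\eta)f_{i_j}(z)\|<\eta\,r(x)$. Thus
$$\|v-w_j\|+d(z,\bar z)<\beta\ \Longrightarrow\ v\in K_{i_j}^\eta(z)\subset K_{i_j}^{\theta'}(z). \tag{8}$$
In particular $w_j\in\operatorname{int}K(\bar z)$.

Apply Lemma 2 with $\varepsilon=\beta\theta'/2$, and give $\xi$ the label $i_j$ on $I_j$. By (4), (8) and Chebyshev's inequality, this is a pair of order $\theta'$ on $I$. We take $h$ so small that
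$$2Mh\le\theta',\qquad\int_Id\big((t,y(t)),\bar z\big)dt\le\frac{\theta'h}2,\qquad|\{t\in I:\iota(t)\ne i_1\}|\le\theta h,$$
and, if $\bar t\in S$, also $|S\cap I|\ge h/2$. The first two estimates of the lemma then hold on $I$, with $h$ in place of $b-a$.

If $\bar t\notin S$, then $|I\setminus I_1|\le(\varepsilon+\theta)h\le2\theta h$, so the old and new labels differ on a set of measure at most $3\theta h$. If $\bar t\in S$, they differ on a set of measure at most $h\le2|S\cap I|$.

By Vitali's theorem, countably many disjoint intervals $I$ of this kind cover almost all of $[a,b]$. Make the replacement on each of them. The resulting arc $\tilde y$ is a uniform limit of $M$-Lipschitz arcs, those obtained by finitely many replacements. It is admissible, since almost every $t$ is interior to one of the intervals. Summing the estimates and using $|S|\le\theta(b-a)$ completes the proof. □

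**Lemma 4.** *Every admissible arc is a uniform limit of solutions of (1) with the same end points.*

*Proof.* With any label $\iota_0$, an admissible arc $y_0$ is a pair of order $\theta_0=1$. Let $0<\varepsilon<1$ and $\theta_k=\varepsilon2^{-k}$ for $k\ge1$. Lemma 3 gives successive pairs $(y_k,\iota_k)$ of order $\theta_k$. The arcs $y_k$ converge uniformly to an arc $x$ with the same end points, and $\|x-y_0\|_\infty\le\varepsilon$.

Since $\sum\theta_k<\infty$, monotone convergence and the Borel–Cantelli lemma show that for a.e. $t$:

- the points $z_k=(t,y_k(t))$ lie in $D$ and form a Cauchy sequence for $d$;
- the label $\iota_k(t)$ is eventually equal to some $i$;
- $\|y_k'(t)-f_i(z_k)\|\le2M\theta_k$ for all large $k$.

The metric $d$ is complete and its topology is finer than the usual one. So $z_k$ converges for $d$, and its limit is $(t,x(t))$. By Lemma 1(i), this point is in $D$ and
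$$y_k'(t)\longrightarrow f_i(t,x(t))\in F(t,x(t)).$$
The derivatives are bounded by $M$, so they converge strongly in $L^1$. Passing to the limit in $y_k(t)=y_0(a)+\int_a^ty_k'$ shows that $x$ is a solution. □

*Proof of Theorem 1.* By Lemma 4 it is enough to join the two points by an admissible arc. Let $\bar y$ be the affine arc joining them; its speed is less than $r$. Choose a strictly increasing sequence $(s_j)_{j\in\mathbb Z}$ with limits $t_0$ and $t_1$. Choose open balls $O_j\subset Y$ about $(s_j,\bar y(s_j))$, with radii tending to zero as $|j|\to\infty$. Take them so small that every segment from $O_j$ to $O_{j+1}$ goes forward in time with speed less than $r$.

Since $G$ is dense, there is $p_0\in G\cap O_0$. Suppose $p_j\in G\cap O_j$ has been chosen. For large $k$ the slice $p_j+V_k$ meets $O_{j+1}$. By Lemma 1(ii) and Fubini's theorem, almost every point $p$ of this slice belongs to $G$ and has the property that almost all of the segment $[p_j,p]$ lies in $G$. Choose such a point $p_{j+1}\in O_{j+1}$. Proceed in the same way for negative indices. The polygon with vertices $p_j$, completed by its two limit points, is the graph of an admissible arc from $(t_0,x_0)$ to $(t_1,x_1)$. □

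*Proof of Theorem 2.* **(a)** Take $Z=Y\setminus G$. Since $E_k=\mathbb R^N$, the arcs in the statement are admissible, and Lemma 4 applies.

**(b)** For a unit vector $e$ and $\zeta\in(1,2)$, set
$$\gamma(s)=x_0+se,\qquad t(s)=t_0+\zeta\int_0^s\rho(\gamma),\qquad s\ge0.$$
By (2) and polar coordinates, $t(s)$ is finite for all $s$, for a.e. $e$. As $\rho\ge1/M$, it tends to infinity and has a Lipschitz inverse.

For a.e. $(s,e)$, the point $(t,\gamma(s))$ is in $G$ for a.e. $t$, and $t(s)$ is a nonconstant affine function of $\zeta$. By Fubini's theorem we can fix $(e,\zeta)$ so that $(t(s),\gamma(s))\in G$ for a.e. $s$. The arc defined by $y(t(s))=\gamma(s)$ has speed $r(y)/\zeta<r(y)$. It is therefore admissible on $[t_0,t_1]$, and Lemma 4 gives a solution. The last two assertions follow from Fubini's theorem and Hölder's inequality. □

*Proof of Corollary 1.* The selections may be taken independent of $t$, and we write $n(x,w)$ for the gauge of $K(x)$. Let $Z_0$ be the null set of those $x$ for which $\{t:(t,x)\notin G\}$ has positive measure. Following [14], [8], let $\varphi(x)$ be the infimum of $\int_0^1n(\gamma,\gamma')\,ds$ over the polygonal paths $\gamma$ of constant nonzero speed from $x_0$ to $x$ that spend no time in $Z_0$. Any two points are joined by such a path with two sides, through almost any intermediate vertex. So $\varphi$ is $1/r$-Lipschitz and $\varphi(x_0)=0$.

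Fix $w\ne0$. Almost every line of direction $w$ meets $Z_0$ in a null set, and on such a line
$$\varphi(x+hw)-\varphi(x)\le\int_0^hn(x+sw,w)\,ds,\qquad h>0.$$
Hence $\langle\nabla\varphi(x),w\rangle\le n(x,w)$ for a.e. $x$. Using a countable dense set of vectors $w$, we get $\varphi\in\Phi$. Thus $\varphi(x_1)\le T_*(x_0,x_1)<T$.

Choose a path to $x_1$ as above with $\int_0^1n(\gamma,\gamma')=T-a$ and $a>0$. Parametrize it by $dt=(n(\gamma,\gamma')+a)\,ds$. We obtain a Lipschitz arc $y$ on $[0,T]$ with $y\notin Z_0$ and $y'\in\operatorname{int}K(y)$ a.e. By Fubini's theorem, almost every time translate of $y$ is admissible. Since $F$ is autonomous, Lemma 4 gives a solution joining $x_0$ to $x_1$ in time $T$.

Now choose a countable subset of $\Phi$ that is dense for locally uniform convergence. Let $Z$ be a null Borel set outside which all its elements are differentiable and satisfy the defining inequality. Along a solution of $x'\in K(x)$ spending no time in $Z$, each of them has derivative at most $1$. So the transfer time is at least $T_*$. For the opposite inequality, apply the first part after removing $Z$ from the domain of $F$, which does not change $T_*$. □

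*Proof of Corollary 2.* We may assume $(t_0,x_0)=(0,0)$. For small $a>0$, put $\tilde F(t,x)=F(t,x+tw)-w$ when $|t|<a$ and $\|x\|<a$, and $\tilde F(t,x)=B(0,r)$ elsewhere. This map satisfies (F), and its closed convex hulls contain $B(0,r)$. We check (T) on a suitable domain.

In case (a), it suffices to discard a null set of times and to partition the rest by the sets $J_l$ and by $\{|t|\ge a\}$.

In case (b), the support functions of $\tilde F$ are in $BV_{loc}$. On almost every line $\{x=\text{const}\}$, each of them agrees a.e. with a function of locally bounded variation [3, Section 3.11]. Keep the points at which, for every rational $p$, the support function equals its essential limit in $t$. They form a Borel set with negligible complement, and these functions are continuous on its sections $\{x=\text{const}\}$. Since support functions are uniformly Lipschitz in $p$, the closed convex hull is Hausdorff continuous on these sections.

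In both cases Theorem 1 gives a solution $\tilde x$ for $\tilde F$ with $\tilde x(0)=0$. Then $\tilde x(t)+tw$ solves (1) for small $t\ge0$. □

No compactness is used in passing to the limit, and the limit arc is not merely a solution of the convexified inclusion. The labels become constant, so the derivatives converge strongly. The graphs converge for the metric $d$, so the limit of the derivatives can be identified although $F$ is only Borel.
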